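# Sharp Cut Thresholds for Subnetwork Estimation of Spatial Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Lan and Wang (2023) fit a spatial autoregression to a sampled subnetwork of $n$ nodes by quasi-maximum likelihood. Their theory requires the sum $b$ of the squared weights of the cut edges to be $o(\sqrt n)$, and they ask whether this can be relaxed. We determine how large $b$ can be. Suppose that $|\rho|\le r<1$, in-degrees are at most $C$, the squared weights inside the sample sum to order $n$, and $b=o(n)$. With $\alpha=\log(1/r)/\log C$, Gaussian errors and unknown variance, the minimax rate for $\rho$ is
$$n^{-1/2}+(b/n)^{1/2+\min(1,\alpha)}.$$
A trimmed score estimator attains this rate without normality. The root-$n$ threshold is therefore $b\asymp n^{2/3}$ when $rC\le1$, and it falls below $\sqrt n$ when $r^2C>1$. For $r^2C\ne1$, the subnetwork quasi-maximum likelihood estimator has worst-case rate $n^{-1/2}+(b/n)^{\min(1,2\alpha)}$. When $r^2C>1$, our examples show that the stated conditions of Li et al. do not imply its root-$n$ consistency.

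**KEY WORDS:** Minimax Lower Bound; Network Sampling; Quasi-maximum Likelihood Estimator; Spatial Autoregressive Model; Subnetwork

## 1. INTRODUCTION

Users of a social platform and firms in a supply chain respond to the behavior of their neighbors. The spatial autoregressive (SAR) model summarizes this dependence by one coefficient $\rho$. When the whole network is observed, $\rho$ can be estimated by the quasi-maximum likelihood estimator (QMLE; Lee, 2004) or from moment conditions (Lee, 2007).

Often only a small part of the network can be collected. The edges between sampled and unsampled nodes are then cut, and the resulting bias can be large (Chen et al., 2013). Li et al. (2023) analyze the QMLE that ignores these edges. Their main theorem asserts asymptotic normality when the *cut weight* $b$, the sum of the squared weights of the cut edges, is $o(\sqrt n)$. Both of their real networks violate this condition, and they leave the search for necessary conditions open.

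Several other works treat incomplete networks. Zhou et al. (2017) and Huang et al. (2019) design estimators for sampled SAR data. Kelejian and Prucha (2010) and Chandrasekhar and Lewis (2016) use the units whose neighborhoods are correctly observed. Lewbel et al. (2024) show that two-stage least squares tolerates slowly accumulating link errors, while Marray (2025) and Hoshino (2026) correct or reduce the bias from such errors. On the negative side, Yauck (2022) discusses non-identification of exogenous peer effects under sampling, and Hayes and Levin (2024) give lower bounds for fully observed networks with growing degrees. We know of no earlier lower bound in terms of the cut weight.

In this work we find the exact worst-case cost of the cut. Assume that $|\rho|\le r$, that in-degrees are at most $C$, and that the squared weights inside the sample sum to order $n$. Put $\alpha=\log(1/r)/\log C$. The table gives the largest order of $b$ at which root-$n$ consistency holds uniformly over such networks, for Gaussian errors of unknown variance.

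| Regime | Subnetwork QMLE | Best estimator |
|---|---|---|
| $r\le 1/C$ | $n^{1/2}$ | $n^{2/3}$ |
| $1/C<r<1/\sqrt C$ | $n^{1/2}$ | $n^{2\alpha/(1+2\alpha)}$ |
| $r>1/\sqrt C$ | $n^{1-1/(4\alpha)}$ | $n^{2\alpha/(1+2\alpha)}$ |

In the first two regimes, the condition of Li et al. is sharp for their estimator, but another estimator tolerates a polynomially larger cut. In the third, their condition is insufficient for every estimator. If $r^4C>1$, the QMLE can lose root-$n$ consistency even when $b\to0$.

Section 2 defines the estimators and states the results. Section 3 constructs the networks behind the lower bounds, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Conditions

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ have zero diagonal, where $a_{ij}=1$ means that $i$ follows $j$. Let $d_i=\sum_ja_{ij}\ge1$ and $W=(a_{ij}/d_i)$. The model is
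$$Y=\rho WY+\mathcal E,\qquad \mathcal E=(\varepsilon_1,\dots,\varepsilon_N)^\top .$$
The scale $\sigma>0$ is unknown. The variables $\varepsilon_i/\sigma$ are independent copies of a fixed variable with mean 0, variance 1 and fourth moment $\mu_4\in(1,\infty)$.

Nodes $1,\dots,n$ are sampled. Write $Y=(\mathbb Y_1^\top,\mathbb Y_2^\top)^\top$, and partition $\mathcal E$ and $W$ accordingly. As in Li et al. (2023), the data are $\mathbb Y_1$, $A_{11}$ and $d_1,\dots,d_n$, which determine $W_{11}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix $r\in(0,1)$, an integer $C\ge2$, $\kappa\in(0,1/2]$, and a positive sequence $\delta=\delta_n\to0$. Let $\Theta_n$ consist of all $(N,A,\rho,\sigma)$ satisfying the following conditions.

- **(A1)** (Network Structure) $|\rho|\le r$, and each node has at most $C$ followers.
- **(A2)** (Subnetwork Information) $\|W_{11}\|_F^2\ge\kappa n$.
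- **(A3)** (Cut Weight) $\|W_{12}\|_F^2+\|W_{21}\|_F^2\le b=n\delta$.

The degree bound in (A1) is condition (C2) of Li et al., and their (C3.2) is (A3) with $b=o(\sqrt n)$. Condition (A2) prevents the information per node from vanishing. We call a member of $\Theta_n$ *regular* if it also satisfies their two remaining conditions, the first in a strong form.

- **(C1)** The Markov chain $W$ is irreducible and aperiodic, and its stationary law satisfies $\pi^\top\pi\le4/N$.
- **(C3.1)** $\rho^2\|W_{12}\|^2\|W_{21}\|^2<c_{\min}^2$, where $c_{\min}=\min_{k=1,2}\|(I-\rho W_{kk})^{-1}\|^{-2}$.

Our lower bounds use only regular members. Our upper bounds hold along every sequence of members of $\Theta_n$, and hence uniformly.

### 2.2. Two Subnetwork Estimators

Fix $\bar r\in(r,1)$. For $|t|\le\bar r$, define
$$S(t)=I-tW_{11},\qquad u(t)=S(t)\mathbb Y_1,\qquad M(t)=W_{11}S(t)^{-1}.$$
The subnetwork QMLE $\hat\rho_{\mathcal S}$ maximizes
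$$\mathcal L(t)=-\tfrac12\log\{\|u(t)\|^2/n\}+n^{-1}\log\det S(t)$$
over $[-\bar r,\bar r]$. Its score equation is $u(t)^\top P_{\mathcal S}(t)u(t)=0$, where $P_{\mathcal S}(t)=M(t)-n^{-1}\operatorname{tr}\{M(t)\}I$.

Call a sampled node *interior* if all its followees are sampled, and a *boundary* node otherwise. Let $\Pi$ be the diagonal projection onto the interior nodes. Given $\eta\in(0,1)$, discard the $\lfloor\eta n\rfloor$ boundary nodes of smallest out-degree, or all boundary nodes if there are fewer. Obtain $W^\circ$ from $W_{11}$ by setting to zero the rows of all boundary nodes and the columns of the discarded ones. Put
$$M^\circ(t)=W^\circ(I-tW^\circ)^{-1},\qquad P_\eta(t)=M^\circ(t)-\frac{\operatorname{tr}M^\circ(t)}{\operatorname{tr}\Pi}\,\Pi .$$
The *trimmed estimator* $\hat\rho_\eta$ is a root of $u(t)^\top P_\eta(t)u(t)=0$ in $[-\bar r,\bar r]$ nearest to $\hat\rho_{\mathcal S}$. If there is no root, or if $\Pi=0$, set $\hat\rho_\eta=\hat\rho_{\mathcal S}$.

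This is a zero-trace quadratic moment in the sense of Lee (2007), and the use of interior rows follows Kelejian and Prucha (2010). We cannot discard all boundary nodes, because every sampled edge may touch one. We keep those of large out-degree, since no single other node has much influence on them.

### 2.3. The Asymptotic Theory

Define
$$\alpha=\frac{\log(1/r)}{\log C},\qquad a=\min(1,\alpha),\qquad g=\min(1,2\alpha).$$

**Theorem 1.** *Let the errors be Gaussian. There is $c=c(r,C)>0$ such that, for all large even $n$, every estimator $\hat\rho$ satisfies*
$$\Pr\big\{|\hat\rho-\rho|\ge c\,(n^{-1/2}+\delta^{a+1/2})\big\}\ge1/3$$
*at some regular member of $\Theta_n$. This remains true if the estimator is also given $N$, $W_{12}$ and $W_{21}$.*

For $P=P_\eta(\rho)$ or $P=P_{\mathcal S}(\rho)$, write
$$J=\frac{\operatorname{tr}\{(P+P^\top)M(\rho)\}}{n},\qquad \Omega=\frac{\|P+P^\top\|_F^2}{2n}+\frac{\mu_4-3}{n}\sum_iP_{ii}^2,$$
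with the corresponding subscript. The next result shows that the bound in Theorem 1 is attained.

**Theorem 2.** *There is $\eta_0=\eta_0(\bar r,C,\kappa)>0$ such that, for each fixed $\eta\in(0,\eta_0]$ and under (A1)–(A3),*
$$\hat\rho_\eta-\rho=O_p(n^{-1/2}+\delta^{a+1/2}).$$
*If also $b=o(n^{2a/(1+2a)})$, then $\sqrt n\,J_\eta\Omega_\eta^{-1/2}(\hat\rho_\eta-\rho)\to_dN(0,1)$.*

For the QMLE the exponent is $g$, which is smaller than $a+1/2$ whenever $r^2C\ne1$.

**Theorem 3.** *(a) If $r^2C\ne1$, then under (A1)–(A3), $\hat\rho_{\mathcal S}-\rho=O_p(n^{-1/2}+\delta^g)$. If also $\delta^g=o(n^{-1/2})$, then $\sqrt n\,J_{\mathcal S}\Omega_{\mathcal S}^{-1/2}(\hat\rho_{\mathcal S}-\rho)\to_dN(0,1)$.*

*(b) Let the errors be Gaussian. For large $n$ divisible by 3, there are regular members of $\Theta_n$ with $\rho=r$ for which*
$$\hat\rho_{\mathcal S}-\rho=n^{-1/2}Z_n-\flat_n\{1+o_p(1)\},\qquad \flat_n\ge c\,\delta^g .$$
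*Here $c>0$, $\flat_n$ is nonrandom, and $Z_n$ has a nondegenerate centered normal limit.*

Suppose that $r^2C>1$ and take $b=\sqrt n/\log n$. The networks in (b) then satisfy all of (C1)–(C3) of Li et al., yet $\sqrt n(\hat\rho_{\mathcal S}-\rho)\to-\infty$ in probability. Their Theorem 1 therefore needs a further assumption. Their proof treats $c_{\min}$ as bounded away from zero, which the stated conditions do not imply.

Two variants of the class are also of interest. The first imposes the usual bound on the column sums of the inverse, as in Lee (2004). Under it, the threshold is $n^{2/3}$ for all $r$ and $C$.

**Proposition 1.** *(a) Fix $K_0\ge9(1-r)^{-2}$, and restrict $\Theta_n$ to members for which $(I-\rho W)^{-1}$ has absolute column sums at most $K_0$. Then Theorems 1, 2 and 3(b) hold with $a$ and $g$ replaced by 1.*

*(b) If $N\delta=o(n)$, or if out-degrees are bounded, the normal limit in Theorem 2 holds for every $\delta\to0$.*

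The networks in Theorem 1 have $N=O(n\delta^{-1}\log n)$. By part (b), their size cannot be reduced by more than a logarithmic factor when the second term of the rate dominates.

## 3. THE LEAST FAVORABLE NETWORKS

### 3.1. Two Modules

The sample consists of pairs in which $i$ follows $j$, as in a one-wave snowball sample. A hidden route from $j$ back to $i$ changes the regression of $Y_i$ on $Y_j$, and so imitates a change in $\rho$. The route also changes the variances. We therefore build a second network that reproduces those variances without it.

A *chain* consists of layers $k=0,1,2,\dots$ of widths $w_k\in\{1,2\}$, in which each node follows all nodes of the next layer. Layer 0 is a single node, the *head*. At coefficient $t$, the response of the head has variance $\sigma^2\sum_kt^{2k}/w_k$. A chain is *plain* if all widths are 1. To follow a chain means to follow its head. All chains below are disjoint.

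Let $D$ be the least power of $C$ with $D\ge2/\delta$. Put $D'=\lceil\sqrt D\,\rceil$ and $q=\lceil r^{-2}\rceil+2$. Set $h=0$ if $\alpha\ge1$, and define $h$ by $C^h=D$ if $\alpha<1$. A *module* has two sampled nodes $i,j$ and the following edges.

1. Node $i$ follows only $j$.
2. Node $j$ follows $D-C^h$ plain chains and the $C^h$ leaves of a complete $C$-ary tree of depth $h$ with root $z$. Every tree node other than $z$ follows only its parent.
3. A node $y$ follows $i$ and $D'-1$ plain chains. A node $y'$ follows $j$ and $D'-1$ plain chains.
4. In **type 0**, $z$ follows $y$ and $q$ plain chains. We call $y'$ *idle*.
5. In **type 1**, $z$ follows a node $z'$ and $q$ chains, and $z'$ follows only $y'$. We call $y$ *idle*. Exactly $\tau_k\in\{0,\dots,q\}$ of these $q$ chains have width 2 in layer $k\ge1$.

The responses at coefficient $t\in(0,r]$ are defined by the series $\sum_kt^kW^k\mathcal E$. Put
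$$\Lambda(t)=\frac{t^{h+2}C^h}{(q+1)D},\qquad \gamma(t)=\frac{t\Lambda(t)}{D'},\qquad\text{so that }\ \gamma(r)\asymp\delta^{a+1/2}.$$
Eliminating the unsampled responses gives
$$Y_i=tY_j+\varepsilon_i,\qquad Y_j=\begin{cases}\gamma(t)Y_i+\xi_0&\text{(type 0)},\\ t\gamma(t)Y_j+\xi_1&\text{(type 1)}.\end{cases}\tag{3.1}$$
Here $\xi_0$ and $\xi_1$ are independent of $\varepsilon_i$ and have variances $\sigma^2s_0(t)$ and $\sigma^2s_1(t)$, where
$$\begin{aligned}s_0(t)&=F(t)+\Lambda(t)^2\Big\{\zeta(t)+\frac q{1-t^2}\Big\},\\ s_1(t)&=F(t)+\Lambda(t)^2\Big\{1+t^2\zeta(t)+\frac q{1-t^2}-\frac12\sum_{k\ge1}\tau_kt^{2k}\Big\},\end{aligned}\tag{3.2}$$
$$F(t)=1+\frac{(D-C^h)t^2}{D^2(1-t^2)}+\sum_{k=0}^h\frac{t^{2k+2}C^{h+k}}{D^2},\qquad \zeta(t)=1+\frac{t^2(D'-1)}{D'^2(1-t^2)}.$$
The sum in $F$ arises because level $k$ of the tree, counted from the leaves, has $C^{h-k}$ errors with coefficient $t^{k+1}C^k/D$.

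### 3.2. Closing the Network

Take $n/2$ disjoint copies of one module. Keep layers $0,\dots,L$ of each chain and append a last layer of width 1. Add a directed path, the *backbone*. Let the last nodes of the chains follow distinct nodes that form an initial segment of the backbone, with chains that share a follower attached consecutively. Make the rest of the backbone contain at least half of all nodes. Finally, let the last backbone node follow all idle nodes.

Appendix B shows that the resulting finite network is a regular member of $\Theta_n$ for large $n$. It also shows that, for a suitable $L=O(\log n)$, closing changes the Gaussian law of $\mathbb Y_1$ by at most $1/n$ in total variation.

## 4. CONCLUDING REMARKS

Under (A1)–(A3), the affordable cut depends on the balance between the decay $r$ of influence along an edge and the factor $C$ by which influence can merge. For Gaussian errors the threshold is never above $n^{2/3}$, and the trimmed estimator attains it.

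Three limitations remain. First, the results concern the worst case, and the hard networks are directed with unbounded out-degrees. They do not contradict the good performance of the QMLE on particular real networks, but they show that the cut weight alone cannot certify it. Second, we have not determined the exact QMLE rate at $r^2C=1$, although Theorems 1 and 2 cover that case. Third, we have not optimized the constants or $\eta$, and we have not studied finite-sample performance.

## APPENDIX

## Appendix A: Technical Proofs

The positive constants $c$ and $K$ may change from line to line, but do not depend on $n$ or on the member of $\Theta_n$. For matrices, $|X|$ and $\preceq$ are entrywise. Both estimators are scale invariant, so we set $\sigma=1$ when analyzing them.

### Appendix A.1: Some Useful Lemmas

Write $U=W_{11}$, $M=M(\rho)$, $G=(I-\rho W)^{-1}$ and $\bar G=(I-rW)^{-1}$. The row sums of $W$ are 1 and its column sums are at most $C$. Hence $W$, its blocks and $W^\circ$ have operator norm at most $\sqrt C$.

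Let sampled node $i$ have $n_i$ sampled and $m_i$ unsampled followees. Then $\sum_in_i\le Cn$ and $\sum_im_i/d_i^2\le n\delta$, and $W_{21}$ has at most $Cn$ nonzero entries. Since $m_in_i^2/d_i^2\le n_i$, the Cauchy–Schwarz inequality gives
$$\mathbf 1^\top W_{21}\mathbf 1\le n\sqrt{C\delta},\qquad \sum_im_in_i/d_i^2\le n\sqrt{C\delta}.\tag{A.1}$$

Put $\widetilde W=(0,W_{12})$ and $V=\rho\widetilde WG$. Then $u:=u(\rho)=\mathcal E_1+v$, where $v=V\mathcal E$. By the $(2,1)$ block of $G(I-\rho W)=I$, the first $n$ columns of $V$ form the matrix
$$V_1=\rho^2W_{12}G_{22}W_{21}(I-\rho U)^{-1}.\tag{A.2}$$
Let $\nu_i$ be the norm of row $i$ of $V$, so that $Ev_i^2=\nu_i^2$. Expanding $G$ gives
$$\nu_i\le Km_i/d_i,\qquad \|\nu\|=\|V\|_F\le\sqrt n\sum_{k\ge0}r^k\min(C^{k/2}\sqrt\delta,1)=o(\sqrt n).\tag{A.3}$$
We also use the standard bound $\operatorname{var}(\mathcal E^\top B\mathcal E)\le K\|B\|_F^2$.

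**Lemma 1.** *For $j\ne\ell$, we have $\bar G_{j\ell}\le(1-r)^{-2}d_j^{-a}$.*

*Proof.* Let $\Gamma$ be the set of walks from $j$ to $\ell$ that meet $\{j,\ell\}$ only at their ends. For a walk $w$, let $|w|$ be its length and $p(w)$ the product of its weights. Cut an arbitrary walk from $j$ to $\ell$ at its first visit to $\ell$ and at the last visit to $j$ before that. This gives
$$\bar G_{j\ell}\le\bar G_{jj}\bar G_{\ell\ell}\sum_{w\in\Gamma}p(w)r^{|w|}.$$
No walk in $\Gamma$ is an initial segment of another, so $\sum_\Gamma p(w)\le1$. No walk in $\Gamma$ is a terminal segment of another either. Read backwards from $\ell$, these walks thus form a prefix code on $C$ letters, and Kraft's inequality gives $\sum_\Gamma C^{-|w|}\le1$. Since $r\le C^{-a}$ and $p(w)\le1/d_j$, Jensen's inequality yields
$$\sum_\Gamma p(w)r^{|w|}\le\Big\{\sum_\Gamma p(w)C^{-|w|}\Big\}^a\le d_j^{-a}.$$
Finally, all entries of $\bar G$ are at most $(1-r)^{-1}$. ∎

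**Lemma 2.** *For $\eta\in(0,1)$, at most $\eta n$ boundary nodes have $d_j<\eta^2/(6C\delta)$. Moreover, the boundary rows of $U$ have total sum $o(n)$.*

*Proof.* At most $\eta n/2$ nodes have $n_j>2C/\eta$. Any other boundary node has $d_j/m_j\le1+n_j\le3C/\eta$. If also $d_j<\eta^2/(6C\delta)$, then $m_j/d_j^2>2\delta/\eta$, which can hold for at most $\eta n/2$ nodes. This proves the first claim. The boundary rows therefore sum to at most $\eta n+6C^2n\delta/\eta^2$, and $\eta$ is arbitrary. ∎

Identification from second moments is classically obtained from linear independence of $I$, $W+W^\top$ and $W^\top W$ (Lee and Yu, 2016). The next lemma is a quantitative substitute.

**Lemma 3.** *Let $H$ be a principal submatrix of $U$ with $\|H\|_F^2\ge\kappa n/4$. Put $S=I-\rho H$ and $X_t=H+H^\top-(t+\rho)H^\top H$. For all $|t|\le\bar r$ and all real $x$,*
$$\|X_t-xS^\top S\|_F^2\ge cn,\qquad \|HS^{-1}+(HS^{-1})^\top-xI\|_F^2\ge cn.$$

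*Proof.* Let $H$ have order $p$ and row sums $h_i\le1$, and put $\omega=\|H\|_F^2/p\le1$. Note that $p\ge\sum_ih_i\ge\kappa n/4$. The matrix
$$Q=(1+\rho^2\omega)X_t+(t+\rho)\omega S^\top S=(1-t\rho\omega)(H+H^\top)-(t+\rho)(H^\top H-\omega I)$$
has trace zero. Let $T$ be the 0–1 indicator of the support of $H+H^\top$. It has zero diagonal and $\|T\|_F^2\le2Cn$.

The off-diagonal entries of $H^\top H$ are nonnegative and sum to $\sum_ih_i^2-\omega p\le(1-\omega)\sum_ih_i$. Therefore
$$\operatorname{tr}(QT)\ge\{2(1-\bar r\omega)-2\bar r(1-\omega)\}\sum_ih_i\ge(1-\bar r)\kappa n/2,$$
and so $\|Q\|_F\ge c\sqrt n$.

For some $x'$ we have $(1+\rho^2\omega)(X_t-xS^\top S)=Q-x'S^\top S$. The Frobenius norm of this matrix is at least $c\sqrt n-K|x'|\sqrt n$. By taking traces, it is also at least $|x'|\sqrt p$. Together these bounds prove the first claim. The second follows from $\|S\|\le1+\sqrt C$ and
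$$S^\top\{HS^{-1}+(HS^{-1})^\top-xI\}S=X_\rho-xS^\top S.\qquad∎$$

Call $X$ *tame* if $|X|\preceq K\sum_{k\ge0}\theta^kU^k$ for fixed $K$ and $\theta<1$. Tame matrices have bounded absolute row sums, so $\|X\|_F^2=O(n)$. They are closed under sums and products. The matrices $M(t)$, $P_{\mathcal S}(t)$, $P_\eta(t)$ and their first two derivatives are tame, uniformly in $|t|\le\bar r$.

**Lemma 4.** *If $X$ and $X'$ are tame, then $\|X\|=o(\sqrt n)$, $\|XV\|_F^2=o(n)$, and $(Xu)^\top X'u=\operatorname{tr}(X^\top X')+o_p(n)$.*

*Proof.* We have $\|U^k\|\le\min(C^{k/2},\sqrt n)$ and $\|U^kV\|_F\le\min(C^{k/2}\|V\|_F,K\sqrt n)$. Dominated convergence and (A.3) give the first two claims. Since $E\|Xv\|^2=o(n)$ and $E\|X\mathcal E_1\|^2=O(n)$, and likewise for $X'$, we may replace $u$ by $\mathcal E_1$ in the third. The resulting form has mean $\operatorname{tr}(X^\top X')$ and variance at most $K\|X\|^2\|X'\|_F^2=o(n^2)$. ∎

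### Appendix A.2: Linearization of the Estimators

For either estimator, let $\psi(t)=u(t)^\top P(t)u(t)/n$ and $P=P(\rho)$. We show that, for $\eta\le\eta_0$ and large $n$, both $J$ and $\Omega$ lie in $[c,K]$, and
$$\hat\rho-\rho=\frac{\psi(\rho)}{J+o_p(1)},\qquad \frac{\mathcal E_1^\top P\mathcal E_1}{\sqrt{n\Omega}}\to_dN(0,1).\tag{A.4}$$

**Step 1: consistency of the QMLE.** Let $B_t=S(t)S(\rho)^{-1}=I+(\rho-t)M$ and $s(t)=\|B_t\|_F^2/n$. The spectral radius of $U$ is at most 1, so $c\le(\det B_t)^{2/n}\le s(t)\le K$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B_t^\top B_t/s(t)$, which average to 1.

Since $\|u(t)\|^2=\|B_tu\|^2$ is quadratic in $t$, Lemma 4 and Pinsker's inequality give, uniformly in $t$,
$$\mathcal L(t)-\mathcal L(\rho)=\frac1{2n}\sum_k\log\lambda_k+o_p(1)\le-\frac14\Big(\frac1n\sum_k|\lambda_k-1|\Big)^2+o_p(1).$$
Take $H=U$ in Lemma 3, and put
$$R=S^\top\{B_t^\top B_t-s(t)I\}S=(\rho-t)X_t+\{1-s(t)\}S^\top S.$$
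Then $\|R\|\le K$. With $\|\cdot\|_*$ the trace norm,
$$c(t-\rho)^2n\le\|R\|_F^2\le\|R\|\,\|R\|_*\le K\sum_k|\lambda_k-1|.$$
Thus $\mathcal L(t)-\mathcal L(\rho)\le-c(t-\rho)^4+o_p(1)$ uniformly, and $\hat\rho_{\mathcal S}-\rho=o_p(1)$.

**Step 2: nondegeneracy.** The upper bounds on $J$ and $\Omega$ follow from tameness. For the QMLE, $J=\|P+P^\top\|_F^2/(2n)\ge c$ by Lemma 3.

For the trimmed estimator, Lemma 2 gives $\|U-W^\circ\|_F^2\le2C\eta n$ for large $n$. Hence $\|W^\circ\|_F^2\ge\kappa n/2$ if $\eta\le\kappa/(4C)$. The interior rows of $W^\circ$ split as $(H,H')$, where $H$ is the principal submatrix on the interior nodes. With $S=I-\rho H$, the interior rows of $M^\circ=M^\circ(\rho)$ are $(HS^{-1},S^{-1}H')$, and the other rows vanish. So for some $x$,
$$\|P+P^\top\|_F^2=\|HS^{-1}+(HS^{-1})^\top-xI\|_F^2+2\|S^{-1}H'\|_F^2.$$
If $\|H\|_F^2\ge\kappa n/4$, the first term is at least $cn$ by Lemma 3. Otherwise $\|H'\|_F^2\ge\kappa n/4$, and the second term is at least $cn$. The constant does not depend on $\eta$.

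Since $\operatorname{tr}(\Pi P)=0$, we have $\operatorname{tr}\{(P+P^\top)M^\circ\}=\|P+P^\top\|_F^2/2$. Telescoping $U^k-(W^\circ)^k$ gives
$$\|M-M^\circ\|_F\le\sqrt n\sum_{k\ge1}r^{k-1}\min\{kC^{k/2}\sqrt{2\eta},1\}.$$
This series tends to zero with $\eta$. Hence $J\ge c$ if $\eta_0$ is small enough. For both estimators,
$$\Omega\ge\min(2,\mu_4-1)\|P+P^\top\|_F^2/(4n)\ge c.$$

**Step 3: expansion.** We have $\operatorname{tr}P(t)\equiv0$ and $u'(\rho)=-Mu$. By Lemma 4, $\psi(\rho)=o_p(1)$ and $\psi'(\rho)=-J+o_p(1)$. Also $\sup_t|\psi''(t)|\le n^{-1}\sum_{i,j}X_{ij}\bar Y_i\bar Y_j$ for a nonnegative tame $X$, where $\bar Y_i=|Y_i|+|(U\mathbb Y_1)_i|$ has bounded second moment. This supremum is therefore $O_p(1)$.

It follows that $\psi'=-J+o_p(1)$ uniformly on any shrinking neighborhood of $\rho$. With probability tending to one, $\psi$ thus has a root within $o_p(1)$ of $\rho$. By Step 1, each estimator is then a consistent root of its equation. The mean value theorem gives the first part of (A.4).

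For the second part we use Theorem 2.1 of Bhansali et al. (2007). For independent, identically distributed errors with our moment assumptions and symmetric $B_n$ with $\|B_n\|/\|B_n\|_F\to0$, it states that the centered and standardized form $\mathcal E_1^\top B_n\mathcal E_1$ converges to $N(0,1)$. Lemma 4 and Step 2 verify this condition for $B_n=(P+P^\top)/2$.

### Appendix A.3: Proof of Theorem 1

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the data are within $1/3$ in total variation, then under one of them any estimator errs by at least half the parameter gap with probability at least $1/3$. It suffices to find gaps of order $\delta^{a+1/2}$ and of order $n^{-1/2}$.

**Step 1: matching the regression.** Give the type 0 module the parameters $\rho_0=r-\gamma(r)$ and $\sigma_0=1$. Write $\gamma_0=\gamma(\rho_0)$ and $s=s_0(\rho_0)$. The coefficients of $\xi_0$ sum to at most $(1-r)^{-1}$, so $1\le s\le(1-r)^{-2}$.

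By (3.1), $Y_j=(\gamma_0\varepsilon_i+\xi_0)/(1-\rho_0\gamma_0)$. The regression of $Y_i$ on $Y_j$ therefore has slope and residual variance
$$\rho_1=\rho_0+\frac{\gamma_0(1-\rho_0\gamma_0)}{s+\gamma_0^2},\qquad \sigma_1^2=\frac s{s+\gamma_0^2}.$$
We have $\rho_0<\rho_1\le r$. Since $h=O(\log D)$ and $\gamma(r)\le1/D'$, the ratio $\Lambda(t)/\Lambda(r)$ tends to 1 uniformly on $[\rho_0,r]$. Consequently $\rho_1-\rho_0\asymp\gamma(r)\asymp\delta^{a+1/2}$.

Give the type 1 module the parameters $(\rho_1,\sigma_1)$. There $Y_j$ is independent of $\varepsilon_i$, so the conditional law of $Y_i$ given $Y_j$ is the same in both modules.

**Step 2: matching the variance.** The variances of $Y_j$ agree exactly when
$$s_1(\rho_1)=\frac{(s+\gamma_0^2)^2}{s}\cdot\frac{\{1-\rho_1\gamma(\rho_1)\}^2}{(1-\rho_0\gamma_0)^2}.\tag{A.5}$$
The function $t\gamma(t)$ is a monomial of degree $h+4$, so $0\le\rho_1\gamma(\rho_1)-\rho_0\gamma_0\le(h+4)\gamma(r)^2$. The right side of (A.5) is thus $s+o\{\Lambda(r)^2\}$.

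Next, $0\le F'(t)\le K\Lambda(r)$ on $[0,r]$. This is immediate if $h=0$. Otherwise $D=C^h$ and $C^{-1}<r$, so
$$F'(t)\le\sum_{k=0}^h(2k+2)r^{2k+1}C^{k-h}\le r^h\sum_{k\ge0}(2k+2)r^{k+1}.$$
Hence $F(\rho_1)-F(\rho_0)=O\{\Lambda(r)\gamma(r)\}=o\{\Lambda(r)^2\}$.

Substitute (3.2) into (A.5), divide by $\Lambda(\rho_1)^2$, and use $\zeta\to1$. The equation becomes
$$\sum_{k\ge1}\tau_k\rho_1^{2k}=T_n,$$
where $T_n=2r^2+o(1)$ does not depend on the $\tau_k$. For large $n$ we have $0\le T_n\le q\rho_1^2$ and $q\rho_1^2\ge1$. The classical greedy expansion then solves this equation with digits in $\{0,\dots,q\}$, because the remainder after step $k$ is less than $\rho_1^{2k}\le q\rho_1^{2k+2}$. With these digits, $(Y_i,Y_j)$ has exactly the same law in both modules.

Close both networks as in Section 3.2, and pad the backbones so that $N$ is the same. With matching labels, $A_{11}$, $d_1,\dots,d_n$, $W_{12}$ and $W_{21}$ also agree. The two laws of $\mathbb Y_1$ are within $2/n$ in total variation.

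**Step 3: the parametric term.** Use type 0 modules with $\sigma=1$ and coefficients $r$ and $r-c_1n^{-1/2}$. Each covariance entry of a pair is a power series in $t$ whose $k$th coefficient lies in $[0,k+1]$. It is therefore uniformly Lipschitz on $[0,r]$. The covariance eigenvalues are bounded away from zero by Appendix B. The Kullback–Leibler divergence for $n/2$ independent pairs is thus at most $Kc_1^2$. For small $c_1$ and large $n$, the total variation after closing is at most $1/3$. ∎

### Appendix A.4: Proof of Theorem 2

Only the interior rows of $P=P_\eta(\rho)$ are nonzero, and $v$ vanishes on those rows. Hence
$$n\psi(\rho)=\mathcal E_1^\top P\mathcal E_1+\mathcal E_1^\top Pv.$$
The last term has variance at most $K\|PV\|_F^2=o(n)$ and mean $\sum_{i,j}P_{ij}(V_1)_{ji}$.

Only retained boundary nodes $j$ contribute to this mean. By Lemma 2 they have $d_j\ge\eta^2/(6C\delta)$. For every unsampled $\ell$, Lemma 1 then gives
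$$|\rho(W_{12}G_{22})_{j\ell}|\le r(W\bar G)_{j\ell}=\bar G_{j\ell}\le K\delta^a.\tag{A.6}$$
By (A.2), $|(V_1)_{ji}|\le K\delta^a\{\mathbf 1^\top W_{21}(I-rU)^{-1}\}_i$. Both $|P|$ and $(I-rU)^{-1}$ have bounded row sums, so (A.1) gives
$$|E\,\mathcal E_1^\top Pv|\le K\delta^a\,\mathbf 1^\top W_{21}\mathbf 1\le Kn\delta^{a+1/2}.$$
Thus $\psi(\rho)=\mathcal E_1^\top P\mathcal E_1/n+O(\delta^{a+1/2})+o_p(n^{-1/2})$. The condition on $b$ is equivalent to $\delta^{a+1/2}=o(n^{-1/2})$, and both claims follow from (A.4). ∎

### Appendix A.5: Proof of Theorem 3

**Part (a).** Split the series in (A.3) where $C^{k/2}\sqrt\delta$ passes 1. Since $r^2C\ne1$, this gives $\|\nu\|^2\le Kn\delta^g$.

Choose $\beta\in(0,1/2]$ with
$$\beta<\alpha,\qquad \tfrac12+g\beta\ge g,\qquad 2\beta+1/(2g)>1.$$
If $\alpha>1/2$, take $\beta=1/2$. If $\alpha<1/2$, take $\beta$ slightly below $\alpha=g/2$, which works because $(1+g^2)/2>g$ and $g+1/(2g)\ge\sqrt2$. We repeatedly use
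$$r^k\min(C^{k/2}x,x')\le(rC^\beta)^kx^{2\beta}(x')^{1-2\beta},\qquad rC^\beta<1.\tag{A.7}$$
With $P=P_{\mathcal S}(\rho)$, we have $|P|\preceq K\sum_pr^pU^p$ and
$$n\psi(\rho)=\mathcal E_1^\top P\mathcal E_1+\mathcal E_1^\top(P+P^\top)v+v^\top Pv.$$

*Mean of the cross term.* This is $\operatorname{tr}\{(P+P^\top)V_1\}$. By (A.2), $|V_1|\preceq\sum_{k,l}r^{k+l}Z_{kl}$, where $Z_{kl}=W_{12}(W^k)_{22}W_{21}U^l$. Both $\operatorname{tr}(Z_{kl}U^p)$ and $\operatorname{tr}\{Z_{kl}(U^p)^\top\}$ are at most $C^{(k+l+p)/2}n\delta$.

The first trace is also at most $\mathbf 1^\top W_{21}\mathbf 1$, because $U^{l+p}W_{12}(W^k)_{22}$ has entries at most 1. For $p\ge1$, multiplying row sums bounds the second by $\sum_im_in_i/d_i^2$. For $p=0$ the two traces coincide. By (A.1) and (A.7), the mean is $O(n\delta^{1/2+\beta})=O(n\delta^g)$.

*Variance of the cross term.* By Lemma 4 it is at most $o(n)+K\|V^\top M\|_F^2$. We have $|V^\top M|\preceq\sum_{k,l}r^{k+l}(\widetilde WW^k)^\top U^{l+1}$. Each matrix $(\widetilde WW^k)^\top U^{l+1}$ has Frobenius norm at most $C^{(k+l)/2}\sqrt{Cn\delta}$. Its norm is also at most the sum of its entries, which is at most $n\sqrt{C\delta}$ by (A.1). Put $\Delta=\max(n^{-1/2},\delta^g)$. Then (A.7) gives
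$$\|V^\top M\|_F\le Kn^{1-\beta}\delta^{1/2}\le Kn\Delta^{2\beta+1/(2g)}=o(n\Delta).$$

*The last term.* Let $f=U^\top\nu$. Each column of $U$ has at most $C$ nonzero entries, so (A.3) gives
$$\|f\|^2\le C\sum_in_i\nu_i^2/d_i^2\le K\sum_im_i/d_i^2\le Kn\delta.$$
Also $\|U^k\nu\|\le\min(C^{k/2}\|\nu\|,K\sqrt n)$. By (A.7),
$$E|v^\top Pv|\le K\|\nu\|^2+\sum_kr^kf^\top U^k\nu\le Kn(\delta^g+\delta^{1/2+g\beta})\le Kn\delta^g.$$

Together these bounds give $\psi(\rho)=\mathcal E_1^\top P\mathcal E_1/n+O_p(\delta^g)+o_p(n^{-1/2})$. Now apply (A.4).

**Part (b).** Take a type 1 module with all $\tau_k=0$, $\rho=r$ and $\sigma=1$. Add a sampled node $i'$ that follows only $i$, and let $i$ follow both $i'$ and $j$. Close $n/3$ copies as before. By Appendix B, the limiting behavior of $\psi(r)$ can be computed before closing.

In each module, $u_i=\varepsilon_i$, $u_{i'}=\varepsilon_{i'}$ and $u_j=Y_j$ are independent Gaussian variables. The variance of $Y_j$ is $s^*=s_1(r)/\{1-r\gamma(r)\}^2$. It tends to 1, because $F(0)=1$ and $F'\le K\Lambda(r)\to0$. Moreover,
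$$s^*-1\ge F(r)-1\ge\max\{r^2/D,\ r^{2h+2}C^{2h}/D^2\}\ge c\,\delta^g.$$

The matrix $U$ consists of copies of one fixed $3\times3$ block, so $J$ and $\Omega$ are positive constants. Direct computation gives $M_{jj}=0$ and $\bar m:=\operatorname{tr}(M)/n=2r/\{3(2-r^2)\}>0$. Thus $n\psi(r)$ is a sum of $n/3$ independent, identically distributed terms. They have mean $-\bar m(s^*-1)$, bounded fourth moments, and variance tending to $3\Omega$. Lyapunov's theorem and (A.4) prove the claim with $\flat_n=\bar m(s^*-1)/(3J)$. ∎

### Appendix A.6: Proof of Proposition 1

For (a), replace (A.6) by $|(W_{12}G_{22})_{j\ell}|\le K_0/d_j\le K\delta$. For the lower bounds, take $h=0$ whatever the value of $\alpha$. Then $\gamma(r)\asymp\delta^{3/2}$ and $F(r)-1\ge c\delta$, and the proofs are otherwise unchanged. By (B.1) below, the column sums are at most $9(1-r)^{-2}$.

For (b), apply Lemma 2 with $\eta/2$. All but at most $\eta n/2$ boundary nodes have $d_j\ge c/\delta$. The network has at most $CN$ edges, so there are $O(N\delta)$ nodes of such degree. If out-degrees are bounded, there are eventually none. In either case all boundary nodes are eventually discarded, and the term $\mathcal E_1^\top Pv$ in Appendix A.4 vanishes. ∎

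## Appendix B: Technical Condition Verification

We treat together the networks of Section 3.2 and the three-node variant of Appendix A.5. Throughout, $n$ is large and $0<\rho\le r$.

**Conditions (A1)–(A3).** Tree nodes have at most $C$ followers, and all other nodes have at most two. In both variants $\|W_{11}\|_F^2=n/2$. Each module contributes $1/D+2/D'^2\le3/D$ to the cut weight, so the total is at most $3n/(2D)\le n\delta$.

**Condition (C1).** Every node leads to the last backbone node, and that node leads to every other through the idle nodes. Two chains with a common follower, attached at consecutive backbone nodes, produce closed walks whose lengths differ by one. The Markov chain is therefore irreducible and aperiodic.

Consider an excursion from the last backbone node. It has length at least $N/2$ and visits each backbone node at most once. From any other node, the probability of returning before reaching the backbone is at most $1/2$. Each node is thus visited at most twice in expectation. Hence $\pi^\top\pi\le\max_\ell\pi_\ell\le4/N$.

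**Condition (C3.1).** Put $\Phi=(1-r)^{-1}+2\sum_{k=0}^h(rC)^k$. This is constant if $h=0$ and is $O(r^hD)$ otherwise, so $\Phi=o(D)$. Define a positive vector $\phi$ as follows.

| Node | Value of $\phi$ |
|---|---|
| Tree node at level $k$ from the leaves | $2\sum_{l=0}^k(rC)^l$ |
| $y$, $y'$ or $z'$ | $\Phi$ |
| Chain node in a layer of width $w$ | $2\Phi/w$ |
| Sampled or backbone node | $3\Phi/(1-r)$ |

We check that $\phi_\ell\ge1+r(\phi^\top W)_\ell$ at every node. For large $n$, node $j$ contributes at most 1 to $(\phi^\top W)_\ell$ at each of its followees, and the last backbone node contributes at most $\Phi$ at each idle node.

- At leaves, the inequality follows from the bound for $j$. At other tree nodes, it follows from the geometric recursion for $\phi$.
- At chain nodes and at $y,y',z'$, we have $(\phi^\top W)_\ell\le\phi_\ell$ and $(1-r)\phi_\ell\ge1$.
- At sampled and backbone nodes, we have $(\phi^\top W)_\ell\le\phi_\ell+2\Phi$ and $(1-r)\phi_\ell=3\Phi$.

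Multiplying $\phi^\top(I-rW)\succeq\mathbf 1^\top$ by $\bar G$ gives
$$\mathbf 1^\top\bar G\preceq\phi^\top\preceq\frac{3\Phi}{1-r}\mathbf 1^\top.\tag{B.1}$$
The row sums of $\bar G$ equal $(1-r)^{-1}$, and its diagonal blocks dominate $(I-\rho W_{kk})^{-1}$ entrywise. Hence $c_{\min}^{-1}\le\|\bar G\|^2\le3\Phi(1-r)^{-2}=o(D)$. On the other hand, $\|W_{12}\|^2\|W_{21}\|^2=1/(DD'^2)\le D^{-2}$. This proves (C3.1).

**Effect of closing.** Walks of length at most $L$ from sampled nodes are unchanged by closing. Each entry of $\operatorname{var}(\mathbb Y_1)/\sigma^2$ therefore changes by $O(r^L)$. Since $\|I-\rho W\|\le1+\sqrt C$, the eigenvalues of this matrix are at least $(1+\sqrt C)^{-2}$ in every closed network. Letting $L\to\infty$ gives the same bound before closing.

Once $nr^L$ is small, the Kullback–Leibler divergence between the two Gaussian laws is thus $O(n^2r^{2L})$. By Pinsker's inequality, some $L=O(\log n)$ makes their total variation distance at most $1/n$. Each module has $O(D)$ tree nodes and chains, so $N=O(n\delta^{-1}\log n)$. ∎
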